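\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newcommand{\mg}{\mathsf{MisraGries}}
\newcommand{\spacesaving}{\mathsf{SpaceSaving}}
\newcommand{\diffpriv}{\mathsf{DP}}
\newcommand{\lap}{\mathtt{Laplace}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Private SpaceSaving Made Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SpaceSaving is a standard algorithm for finding the heavy hitters of a data stream. Holland recently showed that it becomes differentially private when its counters are perturbed with Laplace noise and then thresholded. That proof sorts the possible differences between two neighboring runs into four states and checks every transition between them.

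We prove the same theorem without states or transitions. If evicted items are imagined to keep their counters, each update is an order-preserving map, so the run with the extra update dominates the other. The two tables differ by one in total count, and this unit splits into nonnegative integer terms. The stability properties needed for privacy follow from that identity. With the mechanism unchanged, the argument gives $(\varepsilon,\delta/2)$ in place of $(\varepsilon,\delta)$ and covers other tie-breaking rules.
\end{abstract}

\section{Introduction}

A basic task in stream processing is to report the items that occur most often, using far less memory than an exact histogram would need. The counter-based algorithms $\mg$~\cite{mg} and $\spacesaving$~\cite{mae} do this with a small table of items and counts. When the stream records the actions of individuals, the table should be published under \emph{differential privacy} ($\diffpriv$).

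The difficulty is that one update can alter an eviction, which can alter the next, and so on to the end of the stream. A privacy proof must bound the effect of this cascade both on the counts and on the set of items stored.

Following Chan et al.~\cite{chan}, Lebeda and T\v{e}tek~\cite{lt} did so for $\mg$ by an induction over six joint states of two neighboring runs. Holland~\cite{holland} carried their method over to $\spacesaving$ and obtained its first private release. Holland's induction has four states and a transition lemma for each. These lemmas branch on which tables contain the arriving item and on which item each table would evict. We know of no other proof of the result. It is natural to ask whether a structural property of $\spacesaving$ can replace the enumeration, and we show that monotonicity does.

\subsection{Our contributions}

\begin{itemize}
\item We give a short, self-contained proof of the main theorem of~\cite{holland} (Theorem~1 there and here), with the same eviction rule, noise, threshold and range of parameters.
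\item The proof yields $(\varepsilon,\delta/2)$-$\diffpriv$. It also applies when ties are broken by least recent arrival or by a fixed order on the items.
\end{itemize}
As in Holland's proof, both runs use the same threshold, which is computed from a public stream length. Appendix~\ref{app:length} shows that the theorem is false if the threshold is computed from the private number of updates instead.

\subsection{Proof overview}

In the analysis, an evicted item keeps its counter. The table then holds the $k$ largest counters, and the arrival of $x$ performs the single assignment
\[
C[x]\gets \max\{C[x],\ k\text{-th largest entry of } C\}+1 .
\]
This rule preserves the coordinatewise order, so an extra update never lowers any later counter. It also adds exactly one to the total of the table. Together, these facts show that the shared counters differ by at most one in total, and that an item stored in only one run has a counter close to the minimum.

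It remains to count such items. Say that an item is \emph{ahead} if the extra update has increased its counter. Two items that are ahead cannot have equal counters, since at the moment the second received that value, each would account for a unit of surplus. An item stored only in the run with the extra update is ahead, and its counter has only two possible values. So there are at most two of them.

\subsection{Paper Outline}

Section~\ref{sec:prelims} fixes the model and Section~\ref{sec:priors} recalls the counter-based algorithms. Section~\ref{sec:main} contains the whole proof. Further related work is in Appendix~\ref{app:related}.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Privacy}

A stream is a sequence $X=(x_1,\dots,x_T)$ in which each entry is an item of a universe $\mathcal U$ or a blank $\varnothing$, meaning no update. As in~\cite[Section~4.1]{holland}, an update is removed by blanking it. Thus two streams are \emph{neighboring} if they differ in exactly one position and one of them is blank there. The length $|X|=T$ counts positions and is the same for both.

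\begin{definition}[$(\varepsilon,\delta)$-Differential Privacy~\cite{dr}]
A mechanism $\cA$ is $(\varepsilon,\delta)$-$\diffpriv$ if
\[
\Pr[\cA(X)\in S]\le e^{\varepsilon}\Pr[\cA(X')\in S]+\delta
\]
for every ordered pair of neighboring streams $X,X'$ and every measurable set $S$.
\end{definition}

A variable $Z\sim\lap(1/\varepsilon)$ has density $\frac{\varepsilon}{2}e^{-\varepsilon|z|}$, so $\Pr[Z>\gamma]=\frac12e^{-\varepsilon\gamma}$ for $\gamma\ge0$. Comparing densities gives the only outside result that the proof uses.

\begin{lemma}[Laplace Mechanism~\cite{dmns}]
\label{lem:laplace}
Let $u,u'\in\mathbb R^d$ satisfy $\|u-u'\|_1\le1$, and let $Z$ have $d$ independent $\lap(1/\varepsilon)$ coordinates. Then $\Pr[u+Z\in A]\le e^{\varepsilon}\Pr[u'+Z\in A]$ for every measurable $A\subseteq\mathbb R^d$.
\end{lemma}

\subsection{Heavy Hitter Detection}

The frequency $f_a$ of an item $a$ is the number of positions that hold $a$. Given $k$, the item is a \emph{heavy hitter} if $f_a>T/k$. The goal is to make one pass over the stream and then report the heavy hitters with estimates of their frequencies.

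\section{Prior Methods}
\label{sec:priors}

\subsection{Misra Gries}

When an untracked item meets a full table, $\mg$ decrements every counter. For a variant that retains items with counter zero, Lebeda and T\v{e}tek~\cite{lt} show that each of two neighboring runs stores at most two \emph{isolated} items, meaning items absent from the other table, and that these have small counters. Noise then hides the differences between shared counters, and a threshold hides the isolated items. Holland follows this plan, and so do we. What is new here is the way the two tables are compared.

\subsection{Space Saving}

In the same situation, $\spacesaving$~\cite{mae} evicts an item with the smallest counter and gives that counter, plus one, to the newcomer. Algorithm~\ref{alg:ss} states it with Holland's tie-breaking rule. Every update adds exactly one to the sum of the tracked counters, so the smallest counter of a full table is at most $T/k$.

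\begin{algorithm}[ht]
\DontPrintSemicolon
$\cT\gets\varnothing$\;
\For{each non-blank entry $x$ of $X$, in order}{
  \uIf{$x\in\cT$}{$C[x]\gets C[x]+1$\;}
  \uElseIf{$|\cT|<k$}{$C[x]\gets1$; \ $\cT\gets\cT\cup\{x\}$\;}
  \Else{
    $y\gets$ the most recently seen item in $\arg\min_{a\in\cT}C[a]$\;
    $C[x]\gets C[y]+1$; \ $\cT\gets(\cT\setminus\{y\})\cup\{x\}$\;
  }
}
\KwRet $\cT$ and $(C[a])_{a\in\cT}$\;
\caption{$\mathsf{SS}(X,k)$}
\label{alg:ss}
\end{algorithm}

\section{Differentially Private SpaceSaving}
\label{sec:main}

\subsection{SpaceSaving on Neighboring Streams}
\label{sec:neighbors}

Let $X'$ be obtained from $X$ by blanking the update in position $i$. Primes refer to the run on $X'$. A subscript $t$ denotes a value after position $t$, and we omit it when $t=T$. The isolated items of the two runs are $W_t=\cT_t\setminus\cT'_t$ and $W'_t=\cT'_t\setminus\cT_t$. The following lemma contains what the privacy argument needs from~\cite[Corollary~1]{holland}.

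\begin{lemma}[Stability]
\label{lem:stable}
For every $k\ge1$, the outputs $(\cT,C)=\mathsf{SS}(X,k)$ and $(\cT',C')=\mathsf{SS}(X',k)$ satisfy:
\begin{enumerate}
\item[(a)] $\sum_{a\in\cT\cap\cT'}|C[a]-C'[a]|\le1$;
\item[(b)] each isolated item has counter at most $T/k+1$ in the table that stores it;
\item[(c)] $|W|\le2$ and $|W'|\le2$.
\end{enumerate}
\end{lemma}

We adopt two conventions for the proof. First, as in~\cite{lt}, the table starts with $k$ dummy items $d_1,\dots,d_k\notin\mathcal U$, and all counters start at $0$. Filling a free slot now means evicting a dummy, and $|\cT_t|=k$ at all times. It suffices to prove the lemma for these tables, because discarding the dummies preserves (a)--(c).

Second, an evicted item keeps its counter until it next arrives, so that $C_t$ is a vector indexed by \emph{all} items. The algorithm never reads an untracked counter, so this affects neither its output nor the memory it needs.

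Let $m_t=\min_{a\in\cT_t}C_t[a]$. Let $r_t[a]$ be the last position up to $t$ that holds $a$, with $r_t[a]=0$ for unseen $a\in\mathcal U$ and $r_t[d_j]=-j$. The \emph{rank} of $a$ is the pair
\[
\rho_t(a)=(C_t[a],\,-r_t[a]),
\]
ordered lexicographically. An eviction removes the tracked item of lowest rank. We begin with a single run.

\begin{lemma}
\label{lem:single}
Every tracked item outranks every untracked item at all times. In particular, $m_t$ is the $k$-th largest entry of $C_t$. An arrival $x_t=x$ changes only the counter of $x$, and
\begin{equation}
\label{eq:update}
C_t[x]=\max\{C_{t-1}[x],\,m_{t-1}\}+1 .
\end{equation}
Moreover, for $t\ge1$,
\begin{equation}
\label{eq:separate}
C_t[b]\le m_{t-1}\le C_t[a]\qquad\text{for all } a\in\cT_t,\ b\notin\cT_t .
\end{equation}
\end{lemma}

\begin{proof}
Initially the dummies outrank all other items. The arrival of a tracked item only raises its own rank. An untracked arrival replaces the lowest-ranked tracked item $y$ and receives a larger counter than $y$. Afterwards, all tracked items outrank $y$, and $y$ outranks all other untracked items. The first claim follows by induction.

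Hence, before step $t$, tracked counters are at least $m_{t-1}$ and untracked counters are at most $m_{t-1}$. This gives~\eqref{eq:update}. It also gives~\eqref{eq:separate}, since an arriving item ends above $m_{t-1}$ and an evicted item has counter exactly $m_{t-1}$.
\end{proof}

We can now compare the two runs.

\begin{lemma}
\label{lem:surplus}
For all $t$, we have $C_t\ge C'_t$ coordinatewise. For $t\ge i$,
\begin{equation}
\label{eq:surplus}
\sum_{a\in\cT_t\cap\cT'_t}\bigl(C_t[a]-C'_t[a]\bigr)
+\sum_{a\in W_t}\bigl(C_t[a]-m_{t-1}\bigr)
+\sum_{b\in W'_t}\bigl(m_{t-1}-C'_t[b]\bigr)=1,
\end{equation}
and every summand is a nonnegative integer.
\end{lemma}

\begin{proof}
The $k$-th largest entry of a vector is nondecreasing in each coordinate. So, for each $x$, rule~\eqref{eq:update} is an order-preserving map on counter vectors. The two vectors agree before step $i$, step $i$ raises only $C$, and each later update applies the same map to both. Therefore $C_t\ge C'_t$.

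As $|W_t|=|W'_t|$, the copies of $m_{t-1}$ in~\eqref{eq:surplus} cancel. What is left is the difference between the totals of the two tables, which is $1$. The terms of the first sum are nonnegative because $C_t\ge C'_t$, and those of the second by~\eqref{eq:separate}. For the third, the same two facts give $C'_t[b]\le C_t[b]\le m_{t-1}$.
\end{proof}

Call an item $a$, tracked or not, \emph{ahead} at time $t$ if $C_t[a]>C'_t[a]$.

\begin{lemma}
\label{lem:distinct}
If two distinct items $a$ and $b$ are ahead at time $T$, then $C[a]\ne C[b]$.
\end{lemma}

\begin{proof}
Suppose that $C[a]=C[b]=v$. Both items occur in $X$, since $v>0$. Let $t$ be the last position of $X$ that holds either of them. Their counters do not change after step $t$ in either run, so at time $t$ both are ahead and $C_t[a]=C_t[b]=v$. In particular, $t\ge i$.

One of the two arrived at step $t$, so $v>m_{t-1}$ by~\eqref{eq:update}, and both lie in $\cT_t$ by~\eqref{eq:separate}. Each therefore contributes at least $1$ to~\eqref{eq:surplus}: to the first sum if it lies in $\cT'_t$, and to the second if it does not. This is impossible, as the total is $1$.
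\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Take $t=T$ in~\eqref{eq:surplus}. The first sum gives (a). The other two give
\[
C[a]\in\{m_{T-1},\,m_{T-1}+1\}\ \text{ for } a\in W,
\qquad
C'[b]\le m_{T-1}\ \text{ for } b\in W',
\]
and (b) follows from $m_{T-1}\le T/k$. The counters in $W$ take at most two values, and $|W|=|W'|$. By Lemma~\ref{lem:distinct}, part (c) follows once we show that every item of $W$ is ahead.

An item $c$ can have $r[c]\ne r'[c]$ only if its last position in $X$ is $i$. In that case it is ahead, because $C[c]=C_i[c]>C_{i-1}[c]=C'[c]$. Since $C\ge C'$, it follows that $\rho(c)\ge\rho'(c)$ for every $c$, with strict inequality exactly when $c$ is ahead. Given $a\in W$, pick any $b\in W'$. Lemma~\ref{lem:single}, applied to each run, yields
\[
\rho(a)>\rho(b)\ge\rho'(b)>\rho'(a),
\]
so $a$ is ahead.
\end{proof}

\subsection{Privacy}

Holland's mechanism is Algorithm~\ref{alg:dpss}. It runs $\spacesaving$ with capacity $\tilde k$, perturbs the counters, and releases those that exceed a threshold.

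\begin{algorithm}[ht]
\DontPrintSemicolon
$\gamma\gets\frac1\varepsilon\ln\frac2\delta$; \quad
$\tau\gets\max\{T/k-\gamma,\ T/\tilde k+1+\gamma\}$\;
$\cT,C\gets\mathsf{SS}(X,\tilde k)$\;
draw $Z_a\sim\lap(1/\varepsilon)$ independently for each $a\in\cT$\;
\KwRet $\{(a,\,C[a]+Z_a): a\in\cT,\ C[a]+Z_a>\tau\}$\;
\caption{$\mathsf{DPSS}(X,k,\tilde k,\varepsilon,\delta)$, from~\cite{holland}}
\label{alg:dpss}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For all positive integers $k,\tilde k$, all $\varepsilon>0$ and all $\delta\in(0,1)$, Algorithm~\ref{alg:dpss} is $(\varepsilon,\delta/2)$-$\diffpriv$, and hence $(\varepsilon,\delta)$-$\diffpriv$.
\end{theorem}

\begin{proof}
Write $\cA$ for the mechanism and put $\beta=\delta/2$. Fix neighboring streams $X,X'$, in either order. The conclusions of Lemma~\ref{lem:stable} are symmetric in the two runs, and we apply them with capacity $\tilde k$.

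For $Y\in\{X,X'\}$, let $\cB(Y)$ be the part of the output $\cA(Y)$ whose items lie in $\cT\cap\cT'$. In both runs, $\cB$ is the same function of the noisy shared counters. By Lemmas~\ref{lem:stable}(a) and~\ref{lem:laplace}, every measurable $S$ satisfies
\begin{equation}
\label{eq:shared}
\Pr[\cB(X)\in S]\le e^{\varepsilon}\Pr[\cB(X')\in S].
\end{equation}

By Lemma~\ref{lem:stable}(b), an isolated item is released only if its noise exceeds $\gamma$, which has probability $\delta/4$. By Lemma~\ref{lem:stable}(c), the run on $Y$ therefore releases no isolated item with probability at least $1-\beta$. This event is independent of $\cB(Y)$, and on it $\cA(Y)=\cB(Y)$. So, for every measurable $R$,
\begin{equation}
\label{eq:lower}
\Pr[\cA(Y)\in R]\ge(1-\beta)\Pr[\cB(Y)\in R].
\end{equation}
Apply~\eqref{eq:lower} to $X$ and the complement of $S$, then~\eqref{eq:shared}, and then~\eqref{eq:lower} to $X'$ and $S$:
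\begin{align*}
\Pr[\cA(X)\in S]
&\le(1-\beta)\Pr[\cB(X)\in S]+\beta\\
&\le e^{\varepsilon}(1-\beta)\Pr[\cB(X')\in S]+\beta\\
&\le e^{\varepsilon}\Pr[\cA(X')\in S]+\beta. \qedhere
\end{align*}
\end{proof}

\paragraph{Other tie-breaking rules.}
The tie-breaking rule enters only through the second coordinate of the rank. For items that have already arrived, replace $-r_t[a]$ by $r_t[a]$, or by the position of $a$ in a fixed ordering of $\mathcal U$. The proofs are unchanged. Thus Theorem~\ref{thm:main} also holds if the algorithm evicts the least recently seen, or the first in a fixed order, among the items of minimum count.

\subsection{Performance and Utility}

The mechanism is unchanged, so it has the same time and space costs as in~\cite{holland}. For completeness, we recall why Holland's accuracy guarantee holds. Since $m_t$ is nondecreasing, induction on~\eqref{eq:update} gives the classical bound $f_a\le C[a]\le f_a+m_T$, where $m_T\le T/\tilde k$.

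Take $\tilde k=2k$ and assume $T/(2k)>2(\gamma+1)$, so that $\tau=T/k-\gamma$. A heavy hitter $a$ has $C[a]>T/k>m_T$. It is therefore tracked, and it is released unless $Z_a<-\gamma$, an event of probability $\delta/4$. For each tracked item $a$, the Laplace tail bound gives, with probability at least $1-\delta$,
\[
f_a-\tfrac1\varepsilon\ln\tfrac1\delta
\ \le\ C[a]+Z_a\ \le\
f_a+\tfrac{T}{2k}+\tfrac1\varepsilon\ln\tfrac1\delta .
\]

\section{Conclusion}

The stability of $\spacesaving$ comes from two properties: its updates preserve order, and each adds one to the total of the table. Identity~\eqref{eq:surplus} combines them. Read at the end of the stream, it bounds the differences between counters. Read at the last arrival of an isolated item, it bounds the number of such items. This gives less information than Holland's full classification into states, but it is all that privacy requires.

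\appendix

\section{Related Work}
\label{app:related}

Agarwal et al.~\cite{agarwal} showed that subtracting the minimum counter from a $\spacesaving$ table of size $k+1$ gives the $\mg$ table of size $k$. One could use this to import bounds on counter differences from~\cite{chan,lt}, at the price of relying on their case analyses. However, the correspondence forgets which items hold the minimum counter. Algorithm~\ref{alg:dpss} can release those items, so Lemma~\ref{lem:stable}(c) would still need an argument.

The principle behind Lemma~\ref{lem:surplus} is classical. Crandall and Tartar~\cite{ct} observed that a map that preserves both order and total mass is nonexpansive in $L^1$. We use that idea rather than their theorem, since the quantity controlled here is the sum of only the $k$ largest coordinates. Hiding the support of a histogram by thresholding noisy counts goes back at least to Korolova et al.~\cite{korolova}. Holland~\cite{holland} also gives a separate construction from private frequency oracles, which we do not consider.

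\section{The Role of the Stream Length}
\label{app:length}

The threshold in~\cite{holland} is written in terms of $|X|$, and the proof there uses one value of it for both runs. This matters. Suppose that $T$ is replaced in the threshold by the number $n$ of non-blank updates, and take $k=2$ and $\tilde k=4$. For large $n$, streams with $n$ and $n-1$ updates have thresholds $\tau=n/2-\gamma$ and $\tau'=\tau-1/2$.

Let $X'$ contain $\lceil\tau'\rceil$ copies of $a$ and $n-1-\lceil\tau'\rceil$ copies of $b$, and let $X$ contain one more $b$. All counters are exact. Consider the event that $a$ is released with a value in $(\tau',\tau]$. On $X$ it is impossible. On $X'$ it has probability at least $\varepsilon e^{-\varepsilon}/4$, since the interval has length $1/2$ and lies within distance $1$ of the counter. For $\varepsilon=0.1$ this exceeds $0.02$, so the variant is not $(0.1,10^{-3})$-$\diffpriv$.

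Any public upper bound on $n$ can serve as $T$, by padding with blanks. If none is available, the standard remedy of a noisy length applies. Choose $\varepsilon_0>0$ and compute the threshold with
\[
N=n+1+\tfrac{1}{\varepsilon_0}\ln\tfrac1\delta+\lap(1/\varepsilon_0)
\]
in place of $T$. Except with probability $\delta/2$, we have $N\ge n+1$, so $N$ bounds the number of updates in the input and in each of its neighbors. For each such value of $N$, the proof of Theorem~\ref{thm:main} applies after deleting the blanks common to both streams, as it needs only a shared threshold $\tau\ge T/\tilde k+1+\gamma$. The densities of $N$ on neighboring streams are within a factor $e^{\varepsilon_0}$ of each other. Integrating over $N$ gives $(\varepsilon+\varepsilon_0,\delta)$-$\diffpriv$.

\end{document}
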